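# A resolvent Kendall's tau: unmixing infinite-variance matrices from polylogarithmically many observations

Claude

*Autonomous unpublished manuscript*

In this article, we study $T$ independent $p\times q$ observations $X_t=M+AZ_tB^\top$. The matrices $A$ and $B$ are invertible and otherwise arbitrary. The entries of $Z_t$ are independent, with tails of exact order $x^{-\alpha}$ for an unknown $\alpha\in(0,2)$. For $p\asymp q\asymp n$ and $(\log n)^{30}\le T\le n^{O(1)}$, we give a polynomial-time procedure that recovers both $A$ and $B$, up to the order and scale of their columns, with normalized Frobenius error of order $\sqrt n\,\{\log^4 n/(nT)\}^{1/\alpha}$. For entries with finite Fisher information, this rate is minimax optimal up to the logarithmic factor. It decays polynomially in $n$ even for polylogarithmic $T$, whereas finite variance and finite Fisher information force an error of order at least $T^{-1/2}$. We also show that for suitable bounded entries, low-degree polynomials need more than any prescribed power of $n$ observations. The procedure is built on a matrix Kendall's tau whose scalar normalization is replaced by a resolvent.

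## 1 Introduction

The matrix Kendall's tau of He et al. (2022) averages the kernel $YY^\top/\|Y\|_F^2$ over differences $Y$ of matrix-valued observations. Differencing removes the location, and the normalization removes the radial variable of an elliptical law. Row and column eigenspaces can therefore be estimated without moments. That paper names two-dimensional principal component analysis and separable scatter estimation as further goals.

In an elliptical model, all entries become extreme through a single scalar. In the other basic model for heavy tails, shocks strike the latent coordinates independently:
$$X_t=M+AZ_tB^\top,\qquad Z_t\text{ has independent entries.}\tag{1.1}$$
When the variance is infinite, a few entries carry most of $\|Z_t\|_F^2$, and a scalar normalization retains little else. We normalize by a matrix instead and use the kernel $YY^\top(I+YY^\top)^{-1}$, which records many shocks from each observation. We show that this kernel recovers the mixing matrices themselves, from very few observations and at a nearly optimal rate.

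### 1.1 Literature Review on Related Works

Multivariate Kendall's tau goes back to Choi and Marden (1998), and Dümbgen (1998) studied an affine equivariant scatter estimator based on differences. Soloveychik and Trushin (2016) studied the existence and uniqueness of robust estimators of separable scatter. For Gaussian data with $p\asymp q$, the optimal error in estimating $AA^\top$ and $BB^\top$ is of order $T^{-1/2}$ (Franks et al., 2026; He and Cheng, 2026). Gaussian and elliptical models identify $A$ and $B$ only up to rotation.

Model (1.1) is the matrix independent component model of Virta et al. (2017, 2018). Their estimators use fourth-order moments, and their theory lets $T\to\infty$ with $p,q$ fixed. For vectors of dimension $d$ with finite moments, Auddy and Yuan (2025) showed that low-degree algorithms need about $d^2$ observations. For heavy-tailed vectors, Anderson et al. (2015) gave polynomial-time algorithms, assuming either moments of order above one or an orthogonal mixing matrix. Rates faster than the parametric one under infinite variance are known in fixed dimension, both in autoregression (Davis et al., 1992) and in source separation (Shereshevski et al., 2001).

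These results do not cover (1.1) with small $T$. Treating $\mathrm{vec}(X_t)$ as an unrestricted mixture requires $T\ge pq$ merely for the data to span the space. Treating the columns of the $X_t$ as $qT$ vector observations loses independence: for dense $B$, the columns of one observation share the same few dominant shocks. We know of no earlier guarantee for recovering $A$ and $B$ in (1.1) with $T$ smaller than every power of the dimension.

### 1.2 Contributions and Paper Organization

Our contributions are the following. The first two assume comparable dimensions, tails of exact order $x^{-\alpha}$ with $\alpha<2$, and $(\log n)^{30}\le T\le n^{O(1)}$.

Firstly, we recover both mixing matrices in polynomial time at the rate $n^{1/2-1/\alpha}T^{-1/\alpha}$, up to logarithms. The procedure needs no initial estimate and no knowledge of $\alpha$. Its error does not depend on the condition numbers of $A$ and $B$. It is accurate enough to separate individual latent entries of ordinary size, although the largest entries are about $n^{2/\alpha}$ times bigger.

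Secondly, for identically distributed entries in (1.1), its first step estimates the two scatter matrices at the Gaussian rate, up to logarithms.

Thirdly, we prove two lower bounds. For entries with finite Fisher information, the rate is nearly minimax, and it is unattainable under finite variance. For bounded entries with matched Gaussian moments, low-degree polynomials need polynomially many observations.

Several ingredients come from elsewhere. The criterion in the first step is a matrix $t$ likelihood, or equivalently a Grassmannian likelihood (Auderset et al., 2008). We localize its minimizer by the gradient-flow argument of Kwok et al. (2021). Random contractions are a standard device in tensor decomposition (Ma et al., 2016; Schramm and Steurer, 2017). Refinement from observations in which a source is active is familiar in sparse coding (Arora et al., 2015). Proposition 2.1(b) adapts the fractional moment method of Aizenman and Molchanov (1993); see Bordenave and Guionnet (2013) for related work on heavy-tailed matrices.

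Section 2 presents the kernel and the procedure, Section 3 states the theorems, and Section 4 discusses their limits. All proofs are in the supplementary sections.

We write $n=\max(p,q)$ and $\ell=\log n$. The spectral and Frobenius norms are $\|\cdot\|$ and $\|\cdot\|_F$. The diagonal and off-diagonal parts of $H$ are $\mathrm{diag}(H)$ and $\mathrm{off}(H)$, and $\circ$ is the entrywise product. For matrices, $O(\cdot)$ refers to the spectral norm. A scaled permutation is a matrix with exactly one nonzero entry in each row and column. Constants $c,C>0$ may change between lines and depend only on the constants in the assumptions. Throughout, $p\asymp q$ and $n$ is sufficiently large.

## 2 Methodology

### 2.1 Resolvent Kendall's tau

**Definition 2.1.** For $W\in\mathbb R^{p\times q}$, let
$$\Phi_r(W)=WW^\top(I+WW^\top)^{-1},\quad \Phi_c(W)=\Phi_r(W^\top),\quad \Psi(W)=W(I+W^\top W)^{-1}.$$
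Given differences $Y_1,\dots,Y_m$ of observations and invertible $P,Q$, the row and column resolvent Kendall's tau are
$$\widehat K_r(P,Q)=\frac1m\sum_s\Phi_r(PY_sQ^\top),\qquad \widehat K_c(P,Q)=\frac1m\sum_s\Phi_c(PY_sQ^\top).$$

The kernels are bounded, since the orthogonal projection onto the graph $\{(Wx,x):x\in\mathbb R^q\}$ is
$$\Pi(W)=\begin{pmatrix}\Phi_r(W)&\Psi(W)\\ \Psi(W)^\top&I-\Phi_c(W)\end{pmatrix}.$$

**Definition 2.2.** Fix $\alpha\in(0,2)$. Let $\xi_{il}$ be independent symmetric variables with $\mathbb P(|\xi_{il}|>x)\asymp x^{-\alpha}$, uniformly in $i,l$ and $x\ge1$. A matrix $V=(a_ib_l\xi_{il})$, with deterministic $a_i,b_l>0$, has *intensity* $\pi$ if $(a_ib_l)^\alpha\asymp\pi/n$ for all $i,l$.

For small $\pi$, the chance that a given row contains an entry larger than one is of order $\pi$.

**Proposition 2.1.** *Let $V$ have intensity $\pi\in[n^{-C},\ell^{-2}]$, and put $\Phi=\Phi_r(V)$ and $\Psi=\Psi(V)$. Then $\mathbb E\Phi$ is diagonal, and the following hold for $i\ne j$ and all $l$.*

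*(a) $\mathbb E\Phi_{ii}\le C\pi$, $\ \mathbb E\Phi_{ii}\Phi_{jj}\le C\pi^2$, $\ \mathbb P(\Phi_{ii}\ge3/4)\ge c\pi$, and $\mathbb E\Psi_{il}^2\ge c\pi/n$.*

*(b) For all $x>0$,*
$$\mathbb P(|\Phi_{ij}|>x)\le C\,\frac{\pi^2\ell}{n}\,x^{-\alpha}.$$
*Moreover, $\|\mathbb E[\mathrm{off}(\Phi)^2]\|\le C\pi^2\ell$.*

*The same statements hold for $\Phi_c(V)$.*

In the latent coordinates, the kernel is thus nearly diagonal, and its diagonal marks the rows that received a shock. Even in such a row, a typical off-diagonal entry is at most of order $(\pi\ell/n)^{1/\alpha}$. This is far below $n^{-1/2}$, and it is the source of the fast rate.

### 2.2 Matrix Independent Component Model

We allow an additive perturbation in (1.1):
$$X_t=M+A(Z_t+E_t)B^\top,\qquad t=1,\dots,T.\tag{2.1}$$
The targets are the unmixing matrices $A^{-1}$ and $B^{-1}$, up to the order and scale of their rows. For $G\in\mathbb R^{d\times d}$, define
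$$\mathcal D(G)=d^{-1/2}\inf_J\|JG-I\|_F\in[0,1],$$
where $J$ ranges over scaled permutations. The error of an estimator $\widehat\Gamma_r$ of $A^{-1}$ is $\mathcal D(\widehat\Gamma_rA)$. Apart from its normalization, this is the minimum distance index of Ilmonen et al. (2010).

### 2.3 A Three-Step Procedure

Form the differences $Y_s=X_{2s}-X_{2s-1}$. Divide them into batches $0,1,\dots,\lceil\ell\rceil+1$, each of size $m=\lfloor T/(2\lceil\ell\rceil+4)\rfloor$. Set $\pi_0=\ell^{-6}$.

**Step 1 (whitening; batch 0).** Define
$$\nabla_r=\widehat K_r(P,Q)-\frac{\pi_0n}{p}I,\qquad \nabla_c=\widehat K_c(P,Q)-\frac{\pi_0n}{q}I.$$
Start from $P=I$ and $Q=I$. Repeat $(P,Q)\leftarrow(e^{-\nabla_r}P,\ e^{-\nabla_c}Q)$ until $\|\nabla_r\|_F^2+\|\nabla_c\|_F^2\le(nT)^{-2}$.

**Step 2 (rotation; batch 0).** Put
$$S=\sum_s\Phi_r(PY_sQ^\top)^2,\qquad N_s=S^{-1/4}\Phi_r(PY_sQ^\top)S^{-1/4}.$$

1. Draw $n^3$ independent vectors $\zeta\sim\mathcal N(0,I_m)$. Record the leading unit eigenvector of $\sum_s\zeta_sN_s$ whenever the two largest eigenvalues differ by at least one.
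2. Keep a maximal family of recorded vectors whose pairwise inner products are below $1/2$ in absolute value. With high probability it has exactly $p$ members $x_1,\dots,x_p$.
3. Let column $j$ of $\widehat U_r$ be the leading unit eigenvector of $\sum_s(x_j^\top N_sx_j)N_s$.

Construct $\widehat U_c$ from the column kernels in the same way. For all later batches, put $Y_s^0=\widehat U_r^\top PY_sQ^\top\widehat U_c$.

**Step 3 (median refinement; batches $2,\dots,\lceil\ell\rceil+1$).** Take $\tau$ from Section 2.4, and start from $\widehat A_1=I$ and $\widehat B_1=I$. Each round uses a new batch. Compute
$$W_s=\tau^{-1}\widehat A_1^{-1}Y_s^0\widehat B_1^{-\top},\qquad \widehat\Phi_s=\Phi_r(W_s),\qquad \mathcal A_j=\{s:\widehat\Phi_{s,jj}\ge1/2\}.$$
Set $\widehat H_{jj}=0$ and
$$\widehat H_{ij}=\operatorname*{median}_{s\in\mathcal A_j}\ \widehat\Phi_{s,ij}/\widehat\Phi_{s,jj}\qquad(i\ne j),$$
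where an empty median is zero. Update
$$\widehat A_1\leftarrow I+\mathrm{off}\{\mathrm{clip}(\widehat A_1-I+\widehat H)\},$$
where clip lowers every singular value above $1/\ell$ to $1/\ell$. Update $\widehat B_1$ simultaneously from $\Phi_c(W_s)$. The final estimators are
$$\widehat\Gamma_r=\widehat A_1^{-1}\widehat U_r^\top P,\qquad \widehat\Gamma_c=\widehat B_1^{-1}\widehat U_c^\top Q.$$
If any step cannot be completed, both are defined to be identity matrices.

### 2.4 Threshold Selection

A larger $\tau$ selects larger shocks, which are more informative but rarer. We take the smallest $\tau\in\{1,2,4,\dots\}$ for which at most $\ell^2$ members of batch 1 satisfy $\Phi_r(Y_s^0/\tau)_{11}\ge1/2$. This choice adapts to $\alpha$.

## 3 Theoretical Analysis

Fix $\alpha\in(0,2)$ and $c_0\in(0,1)$. Neither is known to the procedure.

**Assumption A (Independent Heavy-Tailed Components).** Model (2.1) holds with deterministic $M$ and deterministic invertible $A,B$. The $Z_t$ are i.i.d. and have independent entries, which satisfy
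$$c_0x^{-\alpha}\le\mathbb P(|Z_{t,il}|>x)\le c_0^{-1}x^{-\alpha},\qquad x\ge1.$$

**Assumption B (Perturbation).** The pairs $(Z_t,E_t)$ are independent over $t$, and $\|E_t\|\le c_0^{-1}\sqrt n$.

**Assumption C (Dimensions).** We have $\min(p,q)\ge c_0n$ and $\ell^{30}\le T\le n^{1/c_0}$.

The entries may be skewed or discrete, and they may have different laws. Stable, Pareto and Student laws of index $\alpha$ are covered. The perturbation may depend on $Z_t$, and its permitted size is that of a matrix of standard normal entries.

**Theorem 3.1.** *Under Assumptions A–C,*
$$\mathbb E\big\{\mathcal D^2(\widehat\Gamma_rA)+\mathcal D^2(\widehat\Gamma_cB)\big\}\le Cn\Big(\frac{\ell^4}{nT}\Big)^{2/\alpha}.$$
*Let $\kappa=\max(\|A\|,\|A^{-1}\|,\|B\|,\|B^{-1}\|)$. With probability at least $1-e^{-c\ell^2}$, the number of arithmetic operations and spectral decompositions is bounded by a polynomial of absolute degree in $n$, $T$ and $\log\kappa$.*

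For Cauchy entries, the error is at most of order $\ell^4/(\sqrt n\,T)$. Table 1 compares this result with earlier ones.

*Table 1: Guarantees for $p\asymp q\asymp n$.*

| Method | Entries | Target | Sample size | Error |
|---|---|---|---|---|
| Matrix normal likelihood | Gaussian | $AA^\top,BB^\top$ | $T\ge C$ | $T^{-1/2}$ |
| Virta et al. (2017, 2018) | finite moments | $A,B$ | $T\to\infty$, $n$ fixed | $T^{-1/2}$ |
| Anderson et al. (2015), vectorized | moments above one | $B\otimes A$ | polynomial, at least $pq$ | prescribed tolerance |
| Theorem 3.1 | tail index $\alpha<2$ | $A,B$ | $\ell^{30}\le T\le n^{O(1)}$ | $\sqrt n\{\ell^4/(nT)\}^{1/\alpha}$ |

The rate suffices to separate the sources. Since the location is unknown, we state this for differences.

**Corollary 3.1.** *Under Assumptions A–C, let $X,X'$ be two further independent observations from (1.1), with sources $Z,Z'$. There are scaled permutations $J_r,J_c$, independent of $(Z,Z')$, such that $\widehat Z=J_r\widehat\Gamma_r(X-X')\widehat\Gamma_c^\top J_c^\top$ satisfies*
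$$\frac1{pq}\sum_{i,l}\mathbb P\big(|\widehat Z_{il}-(Z-Z')_{il}|>x\big)\le\frac{C\ell^4}{Tx^\alpha},\qquad 0<x\le1.$$

With an unmixing error of order $T^{-1/2}$, the same argument would need $T\gg n^{2/\alpha-1}$. The next theorem concerns Step 1 alone.

**Theorem 3.2.** *Under Assumptions A–C, there are deterministic positive diagonal matrices $D_r,D_c$ such that $D_r(Z_2-Z_1)D_c$ has intensity $\pi_0$ and the following holds. With probability at least $1-e^{-c\ell^2}$, Step 1 stops within $Cn^3T^2(\ell+\log\kappa)$ iterations, and*
$$PA=\lambda U_rg_0D_r,\qquad QB=\lambda^{-1}U_ch_0D_c,$$
*where $\lambda>0$, the matrices $U_r,U_c$ are orthogonal, and*
$$\|g_0-I\|+\|h_0-I\|\le C\ell^{17/2}\big(T^{-1/2}+n^{1/2-1/\alpha}\big).$$
*The term $n^{1/2-1/\alpha}$ is absent if $E_t=0$. If the entries are identically distributed, $D_r$ and $D_c$ can be taken to be multiples of the identity.*

In the last case, $(P^\top P)^{-1}$ and $(Q^\top Q)^{-1}$ estimate $AA^\top$ and $BB^\top$, up to scalars, with this relative spectral error. We now turn to lower bounds.

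**Theorem 3.3.** *Let $p\asymp q$, $M=0$, $B=I$ and $E_t=0$. Let the entries be i.i.d. with a known density that has finite Fisher information for location. If they satisfy the tail condition in Assumption A, then for every $T\ge1$,*
$$\inf_{\widehat\Gamma}\sup_A\mathbb E\,\mathcal D^2(\widehat\Gamma A)\ge cn(nT)^{-2/\alpha}.$$
*If they have finite variance instead, the lower bound is $c/T$. In both cases $c$ may depend on the density.*

Thus Theorem 3.1 is optimal up to logarithms, even against estimators that know $B$ and the law of the entries. Our last result concerns computation under light tails.

**Theorem 3.4.** *Fix an integer $r\ge5$, a number $\varepsilon>0$, and a compactly supported law $\nu$ whose first $r-1$ moments are those of $\mathcal N(0,1)$. Under $\mathbb P_1$, let $X_t=AZ_tB^\top$, where $A,B$ are independent Haar orthogonal $n\times n$ matrices and the entries of the $Z_t$ are i.i.d. from $\nu$, independently of $A,B$. Under $\mathbb P_0$, let all observed entries be independent standard normal. If $T\le n^{r-4-\varepsilon}$ and $D\le\ell^{O(1)}$, then*
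$$\sup_f\frac{|\mathbb E_1f-\mathbb E_0f|}{\sqrt{\mathrm{Var}_0f}}\to0,$$
*where $f$ ranges over nonconstant polynomials of degree at most $D$ in $(X_1,\dots,X_T)$.*

Gaussian quadrature supplies a symmetric, finitely supported $\nu$ for every $r$. For such a law, consistent unmixing would solve the testing problem: unmix a new observation with unit-length rows and check whether most entries lie near the support of $\nu$. Theorem 3.4 is evidence of hardness in the usual low-degree sense (Kunisky et al., 2022). It is not a bound for all algorithms.

## 4 Conclusion and Discussion

Independent infinite-variance shocks make the two-sided mixing problem much easier than light tails do. Under Assumptions A–C, polylogarithmically many matrices determine about $p^2+q^2$ parameters in polynomial time, and the accuracy improves polynomially with the dimension.

The results have definite limits. The exponent 30 has not been optimized and gives no guidance at practical sample sizes, and we report no numerical experiments. We assume a common tail index, comparable dimensions and independence over time. The fast rate concerns the directions of the columns; for the scatter matrices, which also involve their lengths, we prove only Theorem 3.2. It remains open whether a bounded number of observations suffices in polynomial time, and how many are needed when $\alpha\ge2$.

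## References

Aizenman, M. and Molchanov, S. (1993). Localization at large disorder and at extreme energies: an elementary derivation. *Comm. Math. Phys.* 157.

Anderson, J., Goyal, N., Nandi, A. and Rademacher, L. (2015). Heavy-tailed independent component analysis. *FOCS*. arXiv:1509.00727.

Arora, S., Ge, R., Ma, T. and Moitra, A. (2015). Simple, efficient, and neural algorithms for sparse coding. *COLT*.

Auddy, A. and Yuan, M. (2025). Large-dimensional independent component analysis: statistical optimality and computational tractability. *Ann. Statist.* 53.

Auderset, C., Mazza, C. and Ruh, E. (2008). Grassmannian estimation. Preprint.

Bordenave, C. and Guionnet, A. (2013). Localization and delocalization of eigenvectors for heavy-tailed random matrices. *Probab. Theory Related Fields* 157.

Choi, K. and Marden, J. (1998). A multivariate version of Kendall's τ. *J. Nonparametr. Stat.* 9.

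Davis, R., Knight, K. and Liu, J. (1992). M-estimation for autoregressions with infinite variance. *Stochastic Process. Appl.* 40.

Dümbgen, L. (1998). On Tyler's M-functional of scatter in high dimension. *Ann. Inst. Statist. Math.* 50.

Franks, C., Oliveira, R., Ramachandran, A. and Walter, M. (2026). Near optimal sample complexity for matrix and tensor normal models via geodesic convexity. *Ann. Statist.* 54.

He, H. and Cheng, G. (2026). Tensor-normal maximum likelihood estimation at the operator-norm sample threshold. arXiv:2608.10488.

He, Y., Wang, Y., Yu, L., Zhou, W. and Zhou, W.-X. (2022). A new non-parametric Kendall's tau for matrix-valued elliptical observations. arXiv:2207.09633.

Ilmonen, P., Nordhausen, K., Oja, H. and Ollila, E. (2010). A new performance index for ICA: properties, computation and asymptotic analysis. *LVA/ICA*.

Kunisky, D., Wein, A. and Bandeira, A. (2022). Notes on computational hardness of hypothesis testing: predictions using the low-degree likelihood ratio. In *Mathematical Analysis, its Applications and Computation*. Springer.

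Kwok, T. C., Lau, L. C. and Ramachandran, A. (2021). Spectral analysis of matrix scaling and operator scaling. *SIAM J. Comput.* 50.

Ma, T., Shi, J. and Steurer, D. (2016). Polynomial-time tensor decompositions with sum-of-squares. *FOCS*.

Schramm, T. and Steurer, D. (2017). Fast and robust tensor decomposition with applications to dictionary learning. *COLT*.

Shereshevski, Y., Yeredor, A. and Messer, H. (2001). Super-efficiency in blind signal separation of symmetric heavy-tailed sources. *IEEE Workshop on Statistical Signal Processing*.

Soloveychik, I. and Trushin, D. (2016). Gaussian and robust Kronecker product covariance estimation: existence and uniqueness. *J. Multivariate Anal.* 149.

Tropp, J. (2012). User-friendly tail bounds for sums of random matrices. *Found. Comput. Math.* 12.

Virta, J., Li, B., Nordhausen, K. and Oja, H. (2017). Independent component analysis for tensor-valued data. *J. Multivariate Anal.* 162.

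Virta, J., Li, B., Nordhausen, K. and Oja, H. (2018). JADE for tensor-valued observations. *J. Comput. Graph. Statist.* 27.

# Supplementary Materials

"With high probability" means with probability at least $1-e^{-c\ell^2}$. Such events are stable under polynomially many intersections.

Write $Y_s=A(\widetilde Z_s+\widetilde E_s)B^\top$. The entries of $\widetilde Z_s=Z_{2s}-Z_{2s-1}$ are independent and symmetric, with tails of order $x^{-\alpha}$. The upper bound is a union bound. The lower bound follows from
$$\mathbb P(|Z-Z'|>x)\ge\mathbb P(|Z|>x+C)\,\mathbb P(|Z'|\le C).$$

*Sign symmetry* means that, for $V$ as in Definition 2.2, the law of $\Pi(V)$ is invariant under conjugation by diagonal sign matrices. We give the arguments for rows; those for columns follow by transposition.

## A Proof of Proposition

### Proof of Proposition 2.1

By sign symmetry, $\mathbb E\Phi$ and $\mathbb E[\mathrm{off}(\Phi)^2]$ are diagonal.

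(a) Put $\pi_i=\sum_l(a_ib_l)^\alpha$ and $\pi_l'=\sum_i(a_ib_l)^\alpha$. Since $\Phi\preceq I$ and $\Phi\preceq VV^\top$,
$$\Phi_{ii}\le\sum_l\min(1,V_{il}^2).$$
These bounds are independent over $i$ and have means at most $C\pi_i$ by Lemma C.3. This proves the two upper bounds.

Choose a constant $R$ with $\mathbb P(2\le|V_{il}|\le R)\ge c(a_ib_l)^\alpha$, and then a small constant $\delta$. Let $\mathcal E_{il}$ be the event that $2\le|V_{il}|\le R$ and that the other entries in row $i$ and column $l$ have sum of squares at most $\delta^2$. The second condition is independent of the first and fails with probability at most $C(\pi_i+\pi_l')/\delta^2\le1/2$. Hence $\mathbb P(\mathcal E_{il})\ge c(a_ib_l)^\alpha$.

On this event, setting those other entries to zero changes $\Pi(V)$ by at most $C\delta$, by Lemma C.2. Therefore
$$\Phi_{ii}\ge\frac45-C\delta\ge\frac34,\qquad |\Psi_{il}|\ge\frac{R}{1+R^2}-C\delta\ge c.$$
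The events $\mathcal E_{il}$ are disjoint over $l$, which proves (a). The argument also shows that
$$c\pi_i\le\mathbb E\Phi_{ii}\le C\pi_i\quad\text{whenever all }\pi_i,\pi_l'\le c,\tag{A.1}$$
with constants that do not depend on the ratios among the $a_i$ or the $b_l$.

(b) Let $\omega=\pi/n$ and $\mathcal V=\begin{pmatrix}0&V\\V^\top&0\end{pmatrix}$. For an index set $\mathcal S$, let $G^{\mathcal S}=(\mathcal V_{\mathcal S}-\sqrt{-1}\,I)^{-1}$ be the resolvent of the principal submatrix. Its entries have modulus at most one. For $u\ne v$ in $\mathcal S$, block inversion gives
$$G^{\mathcal S}_{uv}=-G^{\mathcal S}_{uu}\sum_{w\in\mathcal S\setminus u}\mathcal V_{uw}G^{\mathcal S\setminus u}_{wv}.$$
Row $u$ of $\mathcal V$ is independent of $G^{\mathcal S\setminus u}$. By Lemma C.3, applied conditionally,
$$\mathbb P(|G^{\mathcal S}_{uv}|>x)\le C_1\omega x^{-\alpha}\Big(\chi_{uv}+\sum_{w\in\mathcal S\setminus\{u,v\}}\mathbb E|G^{\mathcal S\setminus u}_{wv}|^\alpha\Big).\tag{A.2}$$
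Here $\chi_{uv}=1$ if one index is a row and the other a column of $V$, and $\chi_{uv}=0$ otherwise.

We show by induction on $|\mathcal S|$ that the left side is at most $2C_1\omega x^{-\alpha}$. For $|\mathcal S|=2$ the sum is empty. For larger sets, the induction hypothesis bounds each summand by
$$\int_0^1\min(1,2C_1\omega/y)\,dy\le C\omega\ell.$$
The sum is therefore at most $C\pi\ell\le1$, which closes the induction.

For the full index set and distinct rows $i,j$, we have $|G_{ij}|=|\Phi_{ij}|$ and $\chi_{ij}=0$. Thus (A.2) gives the tail bound. Integrating it over $x\in(0,1)$ and using $\alpha<2$ gives $\mathbb E\Phi_{ij}^2\le C\pi^2\ell/n$. Summing over $j$ finishes the proof. ∎

## B Proof of the Main Theorems

### Proof of Theorem 3.2: whitening

Consider the criterion
$$F(P,Q)=\frac1{2m}\sum_s\log\det(I+W_sW_s^\top)-\frac{\pi_0n}{p}\log|\det P|-\frac{\pi_0n}{q}\log|\det Q|,$$
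where $W_s=PY_sQ^\top$. It is unchanged by orthogonal left factors and by $(P,Q)\mapsto(\lambda P,Q/\lambda)$. Put $\Pi_s=\Pi(W_s)$, and let $\nabla=\nabla_r\oplus(-\nabla_c)$, a block-diagonal matrix of trace zero.

For symmetric $H,G$, put $L=H\oplus(-G)$. Along the curve $u\mapsto(e^{uH}P,e^{uG}Q)$, each graph moves by $e^{uL}$, so
$$\dot\Pi_s=(I-\Pi_s)L\Pi_s+\Pi_sL(I-\Pi_s).$$
Writing $[L,\Pi]=L\Pi-\Pi L$, direct differentiation gives
$$\dot F=\langle\nabla,L\rangle,\qquad \ddot F=\frac1m\sum_s\|[L,\Pi_s]\|_F^2\in\big[0,\|L\|_F^2\big].\tag{B.1}$$

*Behavior near the population solution.* Take $D_r,D_c$ from Lemma C.4, and let $(P_0,Q_0)=(D_rA^{-1},D_cB^{-1})$. At this point $W_s=V_s+E_s'$, where $V_s$ has intensity $\pi_0$ and
$$\|E_s'\|\le C\sqrt n\,(\pi_0/n)^{1/\alpha}.\tag{B.2}$$
Put $\epsilon=\ell/\sqrt m+n^{1/2-1/\alpha}$, omitting the second term if $E_t=0$. Assumption C gives $\epsilon\le C\ell^{-27/2}$.

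Apply Lemma C.1(a) to $\Pi(V_s)$ and to the quadratic forms $L\mapsto\|[L,\Pi(V_s)]\|_F^2$. Together with Lemmas C.2 and C.4, this shows that with high probability $\|\nabla\|\le C\epsilon$ at $(P_0,Q_0)$, and that
$$\ddot F\ge c\pi_0\|L\|_F^2\quad\text{for all traceless }L\tag{B.3}$$
throughout the neighborhood $\{(gP_0,hQ_0):\|g-I\|,\|h-I\|\le c\pi_0\}$.

*An exact root.* Run the flow $\dot P=-\nabla_rP$, $\dot Q=-\nabla_cQ$ from $(P_0,Q_0)$. Let $\mathcal B$ retain the two diagonal blocks of a matrix. Then
$$\dot\nabla=-\frac12\nabla+\frac1{2m}\sum_s\mathcal B\{(2\Pi_s-I)\nabla(2\Pi_s-I)\}.$$
The matrices $2\Pi_s-I$ are orthogonal and $\mathcal B$ contracts the spectral norm, so $\|\nabla\|$ does not increase. Inside the neighborhood, (B.3) also gives $\frac d{du}\|\nabla\|_F^2\le-c\pi_0\|\nabla\|_F^2$. Hence
$$\|\nabla(u)\|\le C\epsilon\min(1,\sqrt n\,e^{-c\pi_0u}).$$
The integral of this bound is at most $C\epsilon\ell/\pi_0=o(\pi_0)$. The flow therefore stays in the neighborhood and converges to a root $(P_*,Q_*)=(gP_0,hQ_0)$ with
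$$\|g-I\|+\|h-I\|\le C\epsilon\ell/\pi_0.$$

*The computed solution.* By polar decomposition, every pair can be written as $(\lambda U_re^HP_*,\lambda^{-1}U_ce^GQ_*)$ with $L=H\oplus(-G)$ traceless. By (B.1), the root is a global minimizer of $F$. By (B.1) and (B.3), the gradient at such a pair satisfies
$$\|\nabla\|_F\ge c\pi_0\min(\|L\|_F,c\pi_0).$$
The stopping rule thus forces $\|L\|_F\le C/(\pi_0nT)$. Since $m\asymp T/\ell$, the stated error bound follows.

Finally, (B.1) shows that each iteration lowers $F$ by at least $\|\nabla\|_F^2/2\ge(nT)^{-2}/2$. We always have $\|\nabla\|_F\le C\sqrt n$, and the initial pair has $\|L\|_F\le C\sqrt n(\ell+\log\kappa)$. Hence $F(I,I)-\min F\le Cn(\ell+\log\kappa)$, which bounds the number of iterations. ∎

### Proof of Theorem 3.1: recovery of the mixing matrices

By Theorem 3.2 and Lemma C.5, with high probability
$$\widehat U_r^\top PA=A_1J_1,\qquad \widehat U_c^\top QB=B_1J_2.$$
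Here $A_1,B_1$ have unit diagonals and lie within $C\ell^{-3/2}\le1/\ell$ of the identity. The matrices $J_1,J_2$ are scaled permutations with bounded condition numbers.

Condition on batch 0 and the Gaussian draws. In later batches,
$$Y_s^0=A_1(V_s+E_s')B_1^\top,$$
where the $V_s=J_1\widetilde Z_sJ_2^\top$ are i.i.d. of intensity $\pi_0$, and $E_s'$ satisfies (B.2).

For $\tau\ge1$, Lemma C.2 gives $\|\Phi_r(Y_s^0/\tau)-\Phi_r(V_s/\tau)\|\le C/\ell$. The count in Section 2.4 therefore lies between the numbers of $s$ for which $\Phi_r(V_s/\tau)_{11}$ is at least $3/4$ and at least $1/4$. By Proposition 2.1(a), both are binomial with means of order $m\pi_0\tau^{-\alpha}$.

Apply Chernoff's bound to the $O(\ell)$ relevant values of $\tau$. With high probability, the count exceeds $\ell^2$ while $m\pi_0\tau^{-\alpha}\ge C\ell^2$, and it is below $\ell^2$ at the first $\tau$ with $m\pi_0\tau^{-\alpha}\le c\ell^2$. For the selected $\tau$, the matrix $V_s/\tau$ thus has intensity $\pi=\ell^2/m$, and $\|E_s'/\tau\|\le C\sqrt n(\pi/n)^{1/\alpha}$.

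Condition also on batch 1. Let $\delta_k^2=\|\widehat A_1-A_1\|_F^2+\|\widehat B_1-B_1\|_F^2$ after $k$ rounds. Each round uses an independent batch, and $\pi\ell/n\asymp\ell^4/(nT)$. Lemma C.7 therefore gives
$$\mathbb E\delta_{k+1}^2\le C\ell^{-2}\,\mathbb E\delta_k^2+Cn^2\{\ell^4/(nT)\}^{2/\alpha}.$$
After $\lceil\ell\rceil$ rounds, the contribution of $\delta_0^2\le Cn$ is smaller than every power of $1/n$.

Now $J_1^{-1}\widehat\Gamma_rA-I=J_1^{-1}(\widehat A_1^{-1}A_1-I)J_1$, so $\mathcal D^2(\widehat\Gamma_rA)\le C\delta_{\lceil\ell\rceil}^2/n$. The exceptional events contribute at most $2e^{-c\ell^2}$, which is negligible because $T\le n^{1/c_0}$. This proves the risk bound. The operation count follows from Theorem 3.2 and the explicit form of the remaining steps. ∎

### Proof of Corollary 3.1: separation

By Theorem 3.1, choose $J_r,J_c$ so that $J_r\widehat\Gamma_rA=I+H$ and $J_c\widehat\Gamma_cB=I+G$, with
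$$\mathbb E(\|H\|_F^2+\|G\|_F^2)\le Cn^2\{\ell^4/(nT)\}^{2/\alpha}.$$
Put $a_i=\sum_k|H_{ik}|^\alpha$ and $b_l=\sum_k|G_{lk}|^\alpha$. By the Hölder and Jensen inequalities,
$$\frac1p\sum_i\mathbb Ea_i\le p^{1-\alpha}(\mathbb E\|H\|_F^2)^{\alpha/2}\le C\ell^4/T,$$
and similarly for the $b_l$.

Given $H$ and $G$, Lemma C.3 bounds the probability of an error above $x$ at position $(i,l)$ by
$$\min\{1,Cx^{-\alpha}(a_i+b_l+a_ib_l)\}.$$
For $x\le1$, this is at most $Cx^{-\alpha}(a_i+b_l)$. Averaging proves the claim. ∎

### Proof of Theorem 3.3: the minimax bound

In the finite-variance case, put $\alpha=2$. In both cases $\mathbb E\min(1,u^2Z_{t,il}^2)\le C|u|^\alpha$.

Let $\eta=c_1(qT)^{-1/\alpha}$ with $c_1$ small. Let $\Omega$ have independent uniform signs in positions $i\le p/2<j$ and zeros elsewhere. Take $A=I+\eta\Omega$, so that $A^{-1}=I-\eta\Omega$.

Rows $j>p/2$ of $Z_t$ are observed exactly. Changing the sign $\Omega_{ij}$ shifts $X_{t,il}$ by $\pm2\eta Z_{t,jl}$. Finite Fisher information bounds the squared Hellinger distance under a shift $u$ by $C\min(1,u^2)$. The $qT$ columns are independent, so the squared Hellinger distance between the two experiments is at most $CqT\eta^\alpha\le1/4$.

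Their total variation distance is then at most $1/2$. As in Assouad's lemma, any rule misestimates each sign with probability at least $1/4$. Its expected number of errors is at least $p^2/20$.

We now decode signs from an arbitrary $\widehat\Gamma$. Assign each nonzero row to the position of its largest absolute entry, breaking ties by index. For each $i$, choose a row assigned to $i$ and scale its $i$th entry to one. Estimate $\Omega_{ij}$ by minus the sign of its $j$th entry. If no row is assigned to $i$, guess.

With probability tending to one, $\|\Omega\|\le3\sqrt p$, and hence $\eta\|\Omega\|\le1/100$. On this event, take any scaled permutation $J$ and put $\Lambda=\|J\widehat\Gamma A-I\|_F$. Then $\|J\widehat\Gamma-A^{-1}\|_F\le2\Lambda$.

Call a row of $J\widehat\Gamma$ bad if its error exceeds $1/100$. There are at most $C\Lambda^2$ bad rows, and every other row is assigned to its own index. Except for $C\Lambda^2$ indices, the decoder therefore uses the correct row, and normalization multiplies its error by at most three. The number of sign errors is at most
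$$C\Lambda^2/\eta^2+Cp\Lambda^2\le C\Lambda^2/\eta^2,$$
since $p\eta^2\le1$. The complementary event contributes $o(p^2)$ expected errors. Taking the infimum over $J$ and then expectations gives $\mathbb E\mathcal D^2(\widehat\Gamma A)\ge cp\eta^2$. ∎

### Proof of Theorem 3.4: the low-degree bound

Let $h_{\mathbf a}$ be the orthonormal Hermite polynomials in the $Tn^2$ coordinates. The square of the supremum is $\sum_{1\le|\mathbf a|\le D}(\mathbb E_1h_{\mathbf a})^2$.

Put $z_{\mathbf a}=\mathbb Eh_{\mathbf a}(Z_1,\dots,Z_T)$. By moment matching, $z_{\mathbf a}=0$ unless every nonzero coordinate of $\mathbf a$ is at least $r$. By compact support, $|z_{\mathbf a}|\le C^{|\mathbf a|}$.

The orthogonal matrix $O=I_T\otimes B\otimes A$ acts orthogonally on the Hermite polynomials of degree $k$, through a matrix $\rho_k(O)$. Its Haar average is an orthogonal projection. The contribution of degree $k$ is therefore
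$$\sum_{|\mathbf a|=|\mathbf b|=k}z_{\mathbf a}z_{\mathbf b}\,\mathbb E\rho_k(O)_{\mathbf a\mathbf b}.$$

By Wick's formula, $|\rho_k(O)_{\mathbf a\mathbf b}|\le k!\max_{u,v}|O_{uv}|^k$, and this entry vanishes unless $\mathbf a$ and $\mathbf b$ involve the same times. The entries of a Haar matrix are sub-Gaussian at scale $n^{-1/2}$, so
$$\mathbb E\max_{u,v}|O_{uv}|^k\le\{C(k+\ell)/n\}^k.$$

A contributing multi-index has at most $k/r$ nonzero coordinates. There are at most $2^k(Tn^2)^{k/r}$ choices of $\mathbf a$, and then at most $2^k(kn^2)^{k/r}$ choices of $\mathbf b$. The total is at most
$$\sum_{k=1}^D\Big\{Ck^2(k+\ell)\,\frac{(Tn^4)^{1/r}}{n}\Big\}^k.$$
This tends to zero, because $(Tn^4)^{1/r}/n\le n^{-\varepsilon/r}$. ∎

## C Technical Lemmas

**Lemma C.1.** *(a) For independent symmetric $d\times d$ matrices with $\|R_s\|\le1$,*
$$\mathbb P\Big(\Big\|\frac1m\sum_{s=1}^m(R_s-\mathbb ER_s)\Big\|>x\Big)\le2de^{-mx^2/32}.$$

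*(b) For fixed symmetric $d\times d$ matrices $R_s$ and independent standard normal $\zeta_s$,*
$$\mathbb P\Big(\Big\|\sum_s\zeta_sR_s\Big\|>x\Big\|\sum_sR_s^2\Big\|^{1/2}\Big)\le2de^{-x^2/2}.$$

*(c) For symmetric $R_s,D_s$ and any $U$,*
$$\Big\|\sum_sR_sUD_s\Big\|\le\Big\|\sum_sR_s^2\Big\|^{1/2}\|U\|\,\Big\|\sum_sD_s^2\Big\|^{1/2}.$$
*In particular, if $\Theta_{ij}=\langle x_i,y_j\rangle$, then $\|\Theta\circ U\|\le\|U\|\max_i\|x_i\|\max_j\|y_j\|$.*

*Proof.* Parts (a) and (b) are the matrix Hoeffding and Gaussian series inequalities of Tropp (2012). For (c), factor the sum into a block row, $I\otimes U$, and a block column. The special case takes $R_s$ and $D_s$ diagonal. ∎

**Lemma C.2.** *For all $W,E,g,h$ of matching sizes,*
$$\|\Pi(g(W+E)h^\top)-\Pi(W)\|\le C(\|g-I\|+\|h-I\|+\|E\|).$$

*Proof.* The left side is at most one, so we may assume that the right side is small. The first graph is the image of the second under $L=\begin{pmatrix}g&gE\\0&h^{-\top}\end{pmatrix}$. Every unit vector of the second graph is within $\|L-I\|$ of the first. The graphs have equal dimension, so their projections differ by at most $\|L-I\|$. ∎

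**Lemma C.3.** *Let $\xi_k$ be independent and symmetric, with $\mathbb P(|\xi_k|>x)\le Cx^{-\alpha}$ for all $x>0$, where $\alpha<2$. For complex $u_k$,*
$$\mathbb E\min(1,|u_k\xi_k|^2)\le C|u_k|^\alpha,\qquad \mathbb P\Big(\Big|\sum_ku_k\xi_k\Big|>x\Big)\le Cx^{-\alpha}\sum_k|u_k|^\alpha.$$

*Proof.* The expectation is $\int_0^12y\,\mathbb P(|u_k\xi_k|>y)\,dy\le C|u_k|^\alpha$. For the probability, discard the summands with $|u_k\xi_k|>x$. The remaining summands are centered. A union bound and Chebyshev's inequality give the bound $\sum_k\mathbb E\min(1,|u_k\xi_k|^2/x^2)$. ∎

**Lemma C.4.** *There are positive diagonal $D_r,D_c$, with diagonal entries of order $(\pi_0/n)^{1/(2\alpha)}$, such that $V=D_r\widetilde Z_1D_c$ satisfies*
$$\mathbb E\Phi_r(V)=\frac{\pi_0n}{p}I,\qquad \mathbb E\Phi_c(V)=\frac{\pi_0n}{q}I.$$
*For identically distributed entries, they can be taken to be multiples of the identity. For every traceless symmetric $L$ with diagonal blocks of sizes $p,q$ and zeros elsewhere,*
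$$\mathbb E\|[L,\Pi(V)]\|_F^2\ge c\pi_0\|L\|_F^2.$$

*Proof.* For $V=(a_ib_l\widetilde Z_{1,il})$, define
$$f(a,b)=\frac12\mathbb E\log\det(I+VV^\top)-\frac{\pi_0n}{p}\sum_i\log a_i-\frac{\pi_0n}{q}\sum_l\log b_l.$$
This function is finite and invariant under $(a,b)\mapsto(\lambda a,b/\lambda)$. Its derivative in $\log a_i$ is $\mathbb E\Phi_{ii}-\pi_0n/p$.

Let $\bar a,\bar b$ be the geometric means, and let $K$ be a large constant. Minimize $f$ subject to
$$\frac{\max a}{\min a}\le K,\qquad \frac{\max b}{\min b}\le K,\qquad \frac{\pi_0}{\ell}\le n(\bar a\bar b)^\alpha\le\pi_0\ell.$$
This set is compact modulo the invariance, and (A.1) holds on it. The derivative in the overall log-scale is $\mathbb E\,\mathrm{tr}\,\Phi-\pi_0n$. It is negative at the lower limit of the last constraint and positive at the upper limit. That constraint is therefore inactive, and $\mathbb E\,\mathrm{tr}\,\Phi=\pi_0n$ at the minimizer.

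Suppose that $\max a/\min a=K$. By (A.1), we have $\mathbb E\Phi_{ii}\ge cK^\alpha\mathbb E\Phi_{jj}>\mathbb E\Phi_{jj}$ whenever $a_i$ is maximal and $a_j$ is minimal. Either all maximal coordinates have positive derivatives, or all minimal coordinates have negative derivatives. Moving those coordinates inward lowers $f$, a contradiction. The same argument applies to $b$.

All derivatives therefore vanish, and sign symmetry gives the two equations. After normalizing $\bar a=\bar b$, (A.1) gives the orders of the entries. For identically distributed entries, take $K=1$ and use the trace equation and exchangeability.

For the last assertion, write $\Pi=\Pi(V)$. By sign symmetry, the diagonal matrices and the individual matrices $e_ue_v^\top+e_ve_u^\top$ are mutually orthogonal for the expected quadratic form. For diagonal traceless $L$, Proposition 2.1(a) gives
$$\mathbb E\|[L,\Pi]\|_F^2\ge\frac{c\pi_0}{n}\sum_{i\le p,\,l\le q}(L_{ii}-L_{p+l,p+l})^2\ge c\pi_0\|L\|_F^2,$$
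because the complete bipartite graph has spectral gap $\min(p,q)$.

For $L=e_ue_v^\top+e_ve_u^\top$, with $u\ne v$ in the same block, the $(u,v)$ entry of $[L,\Pi]$ is $\Pi_{vv}-\Pi_{uu}$. By Proposition 2.1(a), its second moment is at least $c\pi_0-C\pi_0^2$. ∎

**Lemma C.5.** *Under Assumptions A–C, with high probability Step 2 keeps exactly $p$ vectors. After reordering its columns and changing their signs, $\|\widehat U_r-U_r\|\le C\ell^{-3/2}$.*

*Proof.* Work in the basis $U_r$, and put $\eta=\sqrt{\pi_0\ell}=\ell^{-5/2}$. Let $V_s=D_r\widetilde Z_sD_c$ and $d_i=(\Phi_r(V_s)_{ii})_{s\le m}$. By Theorem 3.2 and Lemma C.2,
$$\Phi_r(PY_sQ^\top)=\mathrm{diag}(\Phi_r(V_s))+O_s,\qquad \|O_s-\mathrm{off}(\Phi_r(V_s))\|\le\pi_0.$$
Since $\ell/\sqrt m\le\pi_0^2$, Proposition 2.1 and Lemma C.1(a) give, with high probability,
$$\|d_i\|^2\asymp m\pi_0,\qquad 0\le\langle d_i,d_j\rangle\le Cm\pi_0^2\ \ (i\ne j),\qquad \Big\|\sum_sO_s^2\Big\|\le C\eta^2m\pi_0.$$

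By Lemma C.1(c), $S$ is within $C\eta m\pi_0$ of the diagonal matrix with entries $\|d_i\|^2$. The map $S\mapsto S^{-1/4}$ is Lipschitz in spectral norm on matrices with spectrum in a fixed compact subinterval of $(0,\infty)$. Applying this to $S/(m\pi_0)$, and writing $\sigma_i=d_i/\|d_i\|$, we obtain
$$N_s=\mathrm{diag}(\sigma_{1s},\dots,\sigma_{ps})+R_s,\qquad \Big\|\sum_sR_s^2\Big\|^{1/2}\le C\eta,\tag{C.1}$$
with $0\le\langle\sigma_i,\sigma_j\rangle\le C\pi_0$ for $i\ne j$.

*Every direction is found.* By Lemma C.1(b), with high probability all draws satisfy $\|\sum_s\zeta_sR_s\|\le C\eta\ell$. The Davis–Kahan theorem then places each recorded vector within $C\eta\ell$ of some $\pm e_j$.

Fix $j$. The event $\langle\sigma_j,\zeta\rangle\ge2\sqrt\ell$ has probability at least $cn^{-2}\ell^{-1/2}$. Independently, with probability at least $1/2$, the component of $\zeta$ orthogonal to $\sigma_j$ has inner product at most $1.5\sqrt\ell$ with every $\sigma_i$. On both events, $\langle\sigma_j,\zeta\rangle$ exceeds every other $\langle\sigma_i,\zeta\rangle$ by at least two.

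Thus $n^3$ draws find all $p$ directions with high probability. The maximal family contains exactly one vector for each, and we may assume that $\|x_j-e_j\|\le C\eta\ell$.

*The errors are small in spectral norm.* Put $w_j=(x_j^\top N_sx_j)_s$. By (C.1) and $\|\sum_sN_s^2\|\le C$, we have $\|w_j-\sigma_j\|\le C\eta\ell$. Hence
$$\sum_sw_{js}N_s=e_je_j^\top+O(\eta\ell).$$
Its leading eigenvalue is $\mu_j=1+O(\eta\ell)$. With a suitable sign, its leading eigenvector is $e_j+O(\eta\ell)$.

Put $v_j=w_j/\mu_j$ and $\Theta_{ij}=\langle\sigma_i,v_j\rangle$. The $p$ eigenvector equations together read
$$\widehat U_r=\Theta\circ\widehat U_r+\Xi,\qquad \Xi=\sum_sR_s\widehat U_r\,\mathrm{diag}(v_{1s},\dots,v_{ps}).$$
Lemma C.1(c) gives $\|\Xi\|\le C\eta\|\widehat U_r\|$. For $i\ne j$ we have $|\Theta_{ij}|\le C\eta\ell\le e^{-1}$, so
$$\mathrm{off}(\widehat U_r)=\sum_{k\ge0}\Theta^{\circ k}\circ\mathrm{off}(\Xi).$$

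For $k\le\ell$, Lemma C.1(c) bounds the $k$th term by $2(1+C\eta\ell)^k\|\Xi\|\le4\|\Xi\|$. For $k>\ell$, its Frobenius norm is at most $e^{-k}\sqrt n\|\Xi\|$. Therefore $\|\mathrm{off}(\widehat U_r)\|\le C\eta\ell\|\widehat U_r\|$. Since $\mathrm{diag}(\widehat U_r)=I+O(\eta\ell)$, we conclude that $\|\widehat U_r-I\|\le C\eta\ell$. ∎

**Lemma C.6.** *Let $V$ have intensity $\pi\in[n^{-C},\ell^{-3}]$. Put $\Phi=\Phi_r(V)$ and $\Lambda=\mathrm{diag}(\Phi)$. Let $g=I+H$ and $h=I+G$ be deterministic, with*
$$\|H\|,\|G\|\le C/\ell,\qquad \|H\|_F,\|G\|_F\le C\delta,\qquad \|\mathrm{diag}(H)\|_F,\|\mathrm{diag}(G)\|_F\le C\delta/\ell.$$
*Then*
$$\Phi_r(gVh^\top)=\Phi+H\Lambda+\Lambda H^\top+R,\qquad \mathbb E\|R\|_F^2\le C\pi\ell^{-2}\delta^2.$$

*Proof.* The symmetric matrices $\Delta_1=g^\top g-I$ and $\Delta_2=(h^\top h)^{-1}-I$ satisfy the same three bounds as $H$. Put
$$N=I+V^\top V,\qquad V_*=VN^{-1/2},\qquad \Delta=V_*^\top\Delta_1V_*+N^{-1/2}\Delta_2N^{-1/2}.$$
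Then $\|V_*\|\le1$, $V_*V_*^\top=\Phi$ and $\|\Delta\|\le C/\ell$. We have the exact identity
$$\Phi_r(gVh^\top)=gV_*(I+\Delta)^{-1}V_*^\top g^\top.$$
Expand $(I+\Delta)^{-1}=I-\Delta+\Delta(I+\Delta)^{-1}\Delta$ and treat the three terms in turn. We use Proposition 2.1 together with $\Phi^2\preceq\Phi$ and $\Psi^\top\Psi\preceq\Phi_c$, where $\Psi=\Psi(V)$ and $\Phi_c=\Phi_c(V)$.

For the first term,
$$g\Phi g^\top-\Phi-H\Lambda-\Lambda H^\top=H\,\mathrm{off}(\Phi)+\mathrm{off}(\Phi)H^\top+H\Phi H^\top.$$
Its expected squared Frobenius norm is at most $C(\pi^2\ell+\pi\ell^{-2})\delta^2$.

For the second term, $V_*\Delta V_*^\top=\Phi\Delta_1\Phi+\Psi\Delta_2\Psi^\top$. The squared Frobenius norms of these two summands are at most $\mathrm{tr}(\Delta_1\Phi\Delta_1\Phi)$ and $\mathrm{tr}(\Delta_2\Phi_c\Delta_2\Phi_c)$. For symmetric $D$, sign symmetry gives
$$\begin{aligned}\mathbb E\,\mathrm{tr}(D\Phi D\Phi)&=\sum_{i\ne j}D_{ij}^2\,\mathbb E(\Phi_{ii}\Phi_{jj}+\Phi_{ij}^2)+\sum_{i,j}D_{ii}D_{jj}\,\mathbb E\Phi_{ij}^2\\&\le C\pi^2\|D\|_F^2+C\pi\|\mathrm{diag}(D)\|_F^2.\end{aligned}$$
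Here we used $\Phi_{ij}^2\le\Phi_{ii}\Phi_{jj}$ and $\sum_j\Phi_{ij}^2\le\Phi_{ii}$. The same bound holds for $\Phi_c$. The second term therefore contributes at most $C(\pi^2+\pi\ell^{-2})\delta^2$.

The third term has Frobenius norm at most
$$C\|\Delta\|\,\|\Delta V_*^\top\|_F\le C\ell^{-1}\big(\|\Delta_1\Phi\|_F+\|\Delta_2\Psi^\top\|_F\big).$$
Its expected square is at most $C\pi\ell^{-2}\delta^2$. Since $\pi\le\ell^{-3}$, the lemma follows. ∎

**Lemma C.7.** *Under Assumption C, suppose that a batch satisfies $Y_s^0/\tau=A_1(V_s+E_s')B_1^\top$. Here the $V_s$ are i.i.d. of intensity $\pi=\ell^2/m$, and $\|E_s'\|\le C\sqrt n(\pi/n)^{1/\alpha}$. Let $A_1,B_1,\widehat A_1,\widehat B_1$ be deterministic with unit diagonals. Assume that the first two are within $1/\ell$ of the identity and the last two within $2/\ell$.*

*Put $\delta^2=\|\widehat A_1-A_1\|_F^2+\|\widehat B_1-B_1\|_F^2$, and let $\delta_+^2$ be its value after one round of Step 3. Then*
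$$\mathbb E\delta_+^2\le C\ell^{-2}\delta^2+Cn^2(\pi\ell/n)^{2/\alpha}.$$
*The new iterates again have unit diagonals and are within $2/\ell$ of the identity.*

*Proof.* The last assertion holds by construction. Write $g=\widehat A_1^{-1}A_1=I+H$ and $h=\widehat B_1^{-1}B_1=I+G$. Then
$$\|H-(A_1-\widehat A_1)\|_F\le C\delta/\ell,\tag{C.2}$$
and similarly for $G$. Since $A_1-\widehat A_1$ and $B_1-\widehat B_1$ have zero diagonals, Lemma C.6 applies.

Put $\Phi_s=\Phi_r(V_s)$ and $R_s'=\widehat\Phi_s-\Phi_r(gV_sh^\top)$. By Lemma C.2,
$$\|\widehat\Phi_s-\Phi_s\|\le C/\ell,\qquad \|R_s'\|\le C\sqrt n(\pi/n)^{1/\alpha}.$$
In particular, $\mathcal A_j$ contains every $s$ with $\Phi_{s,jj}\ge3/4$, and $\mathbf 1\{s\in\mathcal A_j\}\le4\Phi_{s,jj}$.

For $i\ne j$, Lemma C.6 gives
$$\widehat\Phi_{s,ij}-H_{ij}\widehat\Phi_{s,jj}=\Phi_{s,ij}+r_{s,ij},$$
where
$$r_{s,ij}=H_{ji}\Phi_{s,ii}+H_{ij}(\Phi_{s,jj}-\widehat\Phi_{s,jj})+R_{s,ij}+R'_{s,ij}.$$
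Bound the first two terms by Proposition 2.1(a) and the third by Lemma C.6. For the fourth, each column of $R_s'$ has length at most $\|R_s'\|$, and $\mathbb P(s\in\mathcal A_j)\le C\pi$. This yields
$$\mathbb E\sum_{i\ne j}\mathbf 1\{s\in\mathcal A_j\}\,r_{s,ij}^2\le C\pi\big\{\ell^{-2}\delta^2+n^2(\pi/n)^{2/\alpha}\big\}.\tag{C.3}$$

Since $\pi m=\ell^2$, Proposition 2.1(a) and Chernoff's bound give $|\mathcal A_j|\ge c_1\pi m$ for all $j$ with high probability. Take $x_0=C(\pi\ell/n)^{1/\alpha}$ with $C$ large. By Proposition 2.1(b), $\mathbb P(|\Phi_{s,ij}|>x_0)\le c_1\pi/8$. With high probability, every pair $i\ne j$ therefore has at most $c_1\pi m/4$ such indices $s$. Let $\mathcal G$ be the intersection of these events.

At least half of the ratios defining the median are at distance $|\widehat H_{ij}-H_{ij}|$ or more from $H_{ij}$. On $\mathcal G$, at least $|\mathcal A_j|/4$ of these also have $|\Phi_{s,ij}|\le x_0$. Each such index satisfies $|\widehat H_{ij}-H_{ij}|\le2x_0+2|r_{s,ij}|$. Hence, on $\mathcal G$,
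$$|\widehat H_{ij}-H_{ij}|^2\le8x_0^2+\frac{32}{c_1\pi m}\sum_{s\in\mathcal A_j}r_{s,ij}^2.$$
Summing and applying (C.2) and (C.3), we obtain
$$\mathbb E\big[\|\widehat A_1+\widehat H-A_1\|_F^2\,\mathbf 1_{\mathcal G}\big]\le C\ell^{-2}\delta^2+Cn^2x_0^2.$$

Both clip and off are Frobenius projections onto convex sets that contain $A_1-I$, so neither increases the error. Outside $\mathcal G$, the squared error after the update is at most $Cn$, and $Cne^{-c\ell^2}\le n^2x_0^2$. Adding the same bound for $\widehat B_1$ proves the lemma. ∎
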